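# EXACT RELAXATION AND INVARIANT MANIFOLDS IN DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded differential inclusions with compact, possibly nonconvex, values whose Hamiltonian is Lipschitz in the state.The two principal results require no normality, rank or differentiability assumption. The first is that through every point there passes a smallest local invariant manifold, and this manifold is a Lipschitz graph. The second is a nonlinear bang-bang principle: a Baire generic relaxed trajectory in $W^{1,1}$ can be uniformly approximated by bang-bang trajectories that coincide with it on any prescribed closed null set of instants.

We deduce that, for an arbitrary closed endpoint set and a residual set of its translations, every strong local minimizer of a Lipschitz endpoint cost satisfies the partially convexified Hamiltonian inclusion. A $C^\infty$ example shows that generic trajectories cannot be replaced by generic endpoints in the bang-bang principle.

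## 1. Introduction

Consider on $[0,1]$ the differential inclusion

$$\dot x\in F(t,x). \tag{1.1}$$

Its Hamiltonian $H(t,x,p)=\max\{p\cdot v: v\in F(t,x)\}$ is also the Hamiltonian of the relaxed inclusion

$$\dot x\in \bar F(t,x)=\operatorname{conv}F(t,x). \tag{1.2}$$

A Hamiltonian necessary condition for (1.1) therefore rests on some relation between the two inclusions.

Ioffe [6] showed that, under Lipschitz type assumptions and with no convexity, an optimal trajectory has an adjoint arc satisfying the Euler inclusion and the maximum principle

$$\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(x,\dot x))\}, \tag{1.3}$$

$$p\cdot\dot x=H(t,x,p). \tag{1.4}$$

For convex valued $F$ he derived from (1.3) the partially convexified Hamiltonian inclusion

$$-\dot p\in\operatorname{conv}\{w:(w,\dot x)\in\partial H(t,x,p)\}. \tag{1.5}$$

To carry (1.5) over to nonconvex problems, he asked when a solution remains a solution after relaxation ([6], Section 7.3).

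The difficulty lies at the endpoints. The relaxation theorem approximates a trajectory of (1.2) by trajectories of (1.1) with the same left end, but the right end may be unattainable. For example, the zero arc is a relaxed trajectory of

$$\dot x_1=\pm1,\qquad \dot x_2=x_1^2, \tag{1.6}$$

while $x_2$ strictly increases along every ordinary trajectory. We say that relaxation is *exact* at a trajectory if the approximations can be chosen to keep both of its ends.

There are three classical sources of exactness:

- For linear systems it holds at every trajectory, by Lyapunov's convexity theorem (see Neustadt [14]).
- For smooth systems it can be obtained from Lie brackets and their integral manifolds, following Sussmann and Jurdjevic [19], Sussmann [18] and Krener [10].
- For Lipschitz data it has been derived from normality, that is, from the absence of multipliers with zero cost coefficient. This approach goes back to Warga [22].

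For differential inclusions, Palladino and Vinter [15] proved that a relaxation gap forces an abnormal multiplier for Clarke's fully convexified Hamiltonian inclusion, which is weaker than (1.5). Clarke [4] proved that this weaker inclusion is necessary for a strong minimum without convexity. The results on (1.5) in [6, 21, 7] involve a normality assumption, and Vinter [21] showed that for $W^{1,1}$ minima the assumption cannot simply be dropped. See [13] for a recent account.

Normality, however, may fail at every trajectory. This happens, for fixed endpoints, as soon as the system has a first integral. In the smooth theory one then passes to an integral manifold. For Lipschitz vector fields such manifolds are supplied by Frobenius type theorems [17, 12], which assume involutivity. A nonconvex inclusion need not even have a continuous selection.

We show that the main conclusions of the smooth theory nevertheless survive when $F$ is bounded and $H$ is Lipschitz in $x$.

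Theorem 1 gives a smallest local invariant manifold at every point. It is a Lipschitz graph with a well defined tangent space at that point. Theorem 2 says that for a Baire generic relaxed trajectory, near all but countably many instants, the bang-bang trajectories fill a neighborhood of the trajectory in this manifold. Consequently relaxation is exact on a residual set.

The topology matters here. In the uniform topology, the category method initiated by Cellina [3] produces trajectories that are themselves bang-bang (see also [2]). We work in $W^{1,1}$, where a generic relaxed trajectory is in general not an ordinary one. This is the topology in which (1.3) and (1.5) pass to the limit.

Theorem 3 draws the consequence for necessary conditions. Given any closed endpoint set, there is a residual set of its translations for which (1.5) is necessary for a strong minimum, with no convexity or normality assumption. For the same translations, a relaxation gap forces an abnormal multiplier satisfying (1.5). We do not prove these statements for every translation, so the theorem answers Ioffe's question generically and not in full.

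The proofs combine three ideas. The choice of a variation of maximal rank comes from Krener [10]. The use of homogeneity to spread regularity from one point of a set to all others is familiar from [16]. In place of the constant rank theorem, which fails for Lipschitz maps, we use Stokes' formula: an $r$-dimensional disk cannot be moved, except through its boundary, without sweeping out positive $(r+1)$-dimensional measure.

Section 2 contains the statements and Section 3 the tools. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. In Section 7 we refine the Euler formalism for degenerate systems and construct the example.

## 2. Statements of the main theorems

We use the following notation:

- $|x|$ is the Euclidean norm and $\rho(x,C)$ the distance from $x$ to $C$;
- $B$ is the closed unit ball, and $B(x,\alpha)$ the closed ball of radius $\alpha$ about $x$;
- $D^r$, or just $D$, is the closed unit ball of the parameter space $\mathbb R^r$ (a point with empty boundary if $r=0$);
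- $\mathcal H^r$ is the $r$-dimensional Hausdorff measure;
- $W^{1,1}$ is the space of absolutely continuous arcs with norm $\|x\|_{1,1}=|x(0)|+\int_0^1|\dot x|\,dt$;
- $\partial$ and $N$ are the limiting subdifferential and the limiting normal cone.

Two hypotheses are in force throughout. There is a constant $k$ such that

- $(H_1)$: $F(t,x)$ is a nonempty compact subset of $kB$ for all $(t,x)\in[0,1]\times\mathbb R^n$, and $H$ is measurable in $t$;
- $(H_2)$: $|H(t,x,p)-H(t,x',p)|\le k|p|\,|x-x'|$ for all $t,x,x',p$.

Thus $\bar F$ is Lipschitz in $x$, while $F$ itself may be discontinuous. A summable $k(t)$ can be made constant by a change of time.

Solutions of (1.1) are called *ordinary* trajectories and solutions of (1.2) *relaxed* trajectories. A trajectory is *bang-bang* if $\dot x(t)$ is an extreme point of $\bar F(t,x(t))$ a.e. Every bang-bang trajectory is ordinary.

A *chain* is a path in $(t,x)$-space made of finitely many pieces of graphs of relaxed trajectories, each traversed forward or backward. Its *length* is the sum of the durations of the pieces. For $M\subset[0,1]\times\mathbb R^n$ we write $M(t)=\{x:(t,x)\in M\}$.

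**Theorem 1.** *Assume $(H_1)$, $(H_2)$ and let $(\tau,\xi)\in[0,1]\times\mathbb R^n$. There are a subspace $V=V(\tau,\xi)\subset\mathbb R^n$, a neighborhood $Q$ of $(\tau,\xi)$, and a Lipschitz map $m$ from a neighborhood of $(\tau,0)$ in $[0,1]\times V$ into $V^\perp$, with $m(\tau,0)=0$, such that the set*

$$M=\{(t,\ \xi+v+m(t,v))\}\cap Q$$

*has the following properties.*

*(a) If the graph of a relaxed trajectory on some interval lies in $Q$ and meets $M$, then it lies in $M$.*

*(b) For each $\ell>0$, all points of $M$ sufficiently close to $(\tau,\xi)$ are joined to $(\tau,\xi)$ by chains of length at most $\ell$.*

*(c) The Lipschitz constant of $m(t,\cdot)$ on $\{|v|\le\delta\}$ tends to zero with $\delta$, uniformly for $|t-\tau|\le\delta$.*

By (a) and (b) the germ of $M$ is unique, and by (c) so is $V$. We call $M$ the *local invariant manifold* at $(\tau,\xi)$.

The manifold need not be $C^1$ in the state variable. Let $F=[-1,1]\times\{0\}$ for $t\le1/2$ and $F=\{(0,|x_1|)\}$ for $t>1/2$. The manifold at $(1/2,0)$ is then $x_2=(t-1/2)^+|x_1|$.

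Now fix a nonempty closed set $S_0\subset\mathbb R^n$, for instance a point or the whole space. Let $\mathcal T$ be the set of relaxed trajectories on $[0,1]$ with $x(0)\in S_0$. It is closed in $W^{1,1}$, hence a complete metric space. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 2.** *Assume $(H_1)$, $(H_2)$. There is a residual set $\mathcal G\subset\mathcal T$ such that every $x\in\mathcal G$ has the following properties.*

*(a) For all but countably many $\tau\in(0,1)$ there are arbitrarily short intervals $[a,b]$, $a<\tau<b$, such that the values at $b$ of the bang-bang trajectories issuing from $(a,x(a))$ cover a neighborhood of $x(b)$ in $M(b)$. Here $M$ is the local invariant manifold at $(\tau,x(\tau))$.*

*(b) For every closed set $E\subset[0,1]$ of measure zero and every $\varepsilon>0$ there is a bang-bang trajectory $y$ with*

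$$y(t)=x(t)\quad\text{for all }t\in E,\qquad \max_t|y(t)-x(t)|<\varepsilon.$$

Example (1.6) shows that $\mathcal G$ cannot in general be all of $\mathcal T$.

Finally, let $S\subset\mathbb R^{2n}$ be closed and let $l$ be locally Lipschitz. For $d\in\mathbb R^{2n}$ consider the problem

$$\text{minimize } l(x(0),x(1))\quad\text{s.t.}\quad \dot x\in F(t,x),\quad (x(0),x(1))\in S+d. \tag{$P_d$}$$

A trajectory is *admissible* if it satisfies the endpoint constraint. A *strong local minimizer* is a local minimizer in the uniform norm. The transversality condition is

$$(p(0),-p(1))\in\lambda\,\partial l(x(0),x(1))+N(S+d,(x(0),x(1))). \tag{2.1}$$

**Theorem 3.** *Assume $(H_1)$, $(H_2)$ and let $S$ be closed. There is a residual set $\Delta\subset\mathbb R^{2n}$, independent of $l$, such that the following holds for every $d\in\Delta$.*

*(a) Let $x$ be an admissible relaxed trajectory. Either $x$ is a uniform limit of admissible bang-bang trajectories, or some nonzero $p\in W^{1,1}$ satisfies (1.3) with $\bar F$ in place of $F$, together with (1.4), (1.5) and (2.1) with $\lambda=0$.*

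*(b) If $x$ is a strong local minimizer in $(P_d)$, then (1.4), (1.5) and (2.1) hold for some nonzero pair $(\lambda,p)$ with $\lambda\ge0$.*

When the constraints are $x(0)\in S_0$ and $x(1)\in S_1$, it is enough to translate $S_1$; see the end of Section 6.

**Problems.** 1. Does the alternative in Theorem 3(a) hold for every $d$ and every closed $S$?

2. Does Theorem 2(b) have a counterpart for almost every trajectory, with respect to a natural measure on $\mathcal T$?

## 3. The apparatus: flows, selections and Lipschitz disks

**3.1. Flows.** Let $f(t,x,v)$ be the Steiner point of the set

$$\bar F(t,x)\cap B\big(v,2\rho(v,\bar F(t,x))\big).$$

By [1, Chapter 9], $f$ is measurable in $t$ and Lipschitz in $(x,v)$ with a constant $L$ depending only on $n$ and $k$. Clearly $f(t,x,v)\in\bar F(t,x)$, and $f(t,x,v)=v$ if $v\in\bar F(t,x)$.

For a *control* $u\in L^1$ we denote by $\Phi^u_{s,t}$ the flow of $\dot x=f(t,x,u(t))$ from time $s$ to time $t$, in either direction. Its flow lines are relaxed trajectories. Conversely, a relaxed trajectory $x$ is a flow line of the control $\dot x$. By Gronwall's lemma,

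$$\operatorname{Lip}(\Phi^u_{s,t}-\mathrm{id})\le e^{L|t-s|}-1,\qquad |\Phi^u_{s,t}(\xi)-\xi|\le k|t-s|. \tag{3.1}$$

In particular $\Phi^u_{s,t}$ is a bi-Lipschitz homeomorphism, and it depends on $(s,t)$ in a Lipschitz way.

The flow lines $y,y'$ with initial points $\xi,\xi'$ and controls $u,u'$ satisfy

$$\|y-y'\|_{1,1}\le C\Big(|\xi-\xi'|+\int\min\{|u-u'|,1\}\,dt\Big). \tag{3.2}$$

So a flow line also depends in a Lipschitz way on the instant at which one control is switched to another.

**3.2. Extremal selections.** We use the following theorem of Tolstonogov [20].

Let $J$ be a compact interval and $K$ a compact subset of $C(J,\mathbb R^m)$. Let $G(t,z)$ be a bounded multifunction with nonempty compact convex values in $\mathbb R^m$, measurable in $t$ and Hausdorff continuous in $z$. Suppose $g:K\to L^1$ is continuous and $g(z)(t)\in G(t,z(t))$ a.e. for each $z\in K$. Then for every $\delta>0$ there is a continuous $\tilde g:K\to L^1$ such that, for each $z\in K$:

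- $\tilde g(z)(t)$ is an extreme point of $G(t,z(t))$ a.e.;
- the integral of $\tilde g(z)-g(z)$ over any subinterval of $J$ has norm less than $\delta$.

**3.3. Lipschitz disks.** A Lipschitz map $\varphi:D^r\to\mathbb R^n$ defines the current $\omega\mapsto\int_D\varphi^*\omega$ on smooth $r$-forms. We write $\operatorname{spt}\varphi$ for the support of this current. It may be smaller than $\varphi(D)$.

The following facts are standard (see [5], 3.2.3, 4.1.9, 4.1.14, 4.1.25 and 4.1.26).

- $\operatorname{spt}\varphi$ is a compact subset of $\varphi(D)$. It is empty if $\mathcal H^r(\varphi(D))=0$.
- If $\Psi$ is Lipschitz, then $\operatorname{spt}(\Psi\circ\varphi)\subset\Psi(\operatorname{spt}\varphi)$. Equality holds for a bi-Lipschitz homeomorphism $\Psi$.
- If $r=n$, a point outside $\varphi(\partial D)$ at which $\varphi$ has nonzero degree belongs to $\operatorname{spt}\varphi$.

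**Proposition 1.** *Let $h:[0,1]\times D^r\to\mathbb R^n$ be a Lipschitz map with $\mathcal H^{r+1}$-null image, and let $q\notin h([0,1]\times\partial D)$. Then $q\in\operatorname{spt}h(0,\cdot)$ if and only if $q\in\operatorname{spt}h(1,\cdot)$.*

*Proof.* By the area formula the derivative of $h$ has rank at most $r$ almost everywhere. Hence $h^*(d\omega)=0$ a.e. for each $r$-form $\omega$. If $\omega$ is supported near $q$, Stokes' formula gives

$$\int_Dh(1,\cdot)^*\omega=\int_Dh(0,\cdot)^*\omega.\qquad∎$$

We call $\varphi$ *regular* if, for some injective linear map $A$,

$$|\varphi(\theta)-\varphi(0)-A\theta|\le\tfrac15|A\theta|\quad\text{on }D. \tag{3.3}$$

If $\mathcal H^r(\varphi(D))>0$, then $\varphi$ has an injective derivative at some interior point. Restricting $\varphi$ to a small ball about that point and rescaling gives a regular disk. The constant $1/5$ can be replaced by any positive number in this way.

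**Proposition 2.** *Let $\varphi$ be regular and let $\delta>0$. If a Lipschitz map $\psi$ is uniformly close enough to $\varphi$, then $\psi(\theta)\in\operatorname{spt}\psi$ for some $\theta$ with $|\theta|<\delta$. In particular $\mathcal H^r(\psi(D))>0$ for such $\psi$, and $\varphi(0)\in\operatorname{spt}\varphi$.*

*Proof.* The case $r=0$ is trivial. Otherwise let $P$ be the orthogonal projection onto the range of $A$.

By (3.3), $P\psi$ has degree $\pm1$ at $P\varphi(0)$. Therefore

$$P\varphi(0)\in\operatorname{spt}(P\psi)\subset P(\operatorname{spt}\psi).$$

Take $\theta$ with $\psi(\theta)\in\operatorname{spt}\psi$ and $P\psi(\theta)=P\varphi(0)$. Then (3.3) gives $\frac45|A\theta|\le\max|\psi-\varphi|$. ∎

## 4. Proof of Theorem 1

**4.1. Loops.** A *loop* is a map

$$g=\Phi^{u_j}_{t_{j-1},t_j}\circ\dots\circ\Phi^{u_1}_{t_0,t_1},\qquad t_0=t_j=\tau.$$

Its length is $\sum|t_i-t_{i-1}|$. Compositions and inverses of loops are loops. By (3.1), a loop of length at most $\ell$ satisfies $\operatorname{Lip}(g-\mathrm{id})\le e^{L\ell}-1$.

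A family $g_\theta$ of loops of bounded length is called *Lipschitz* if $(\theta,x)\mapsto g_\theta(x)$ is Lipschitz. This property passes to compositions and inverses. Replacing each $t_i$ by $\tau+s(t_i-\tau)$, $0\le s\le1$, joins any loop to the identity by a Lipschitz path of loops of no greater length.

Let $r(\ell)$ be the largest $r$ for which some Lipschitz family $g_\theta$, $\theta\in D^r$, of loops of length at most $\ell$ satisfies

$$\mathcal H^r\{g_\theta(\xi):\theta\in D^r\}>0.$$

This is a nondecreasing function of $\ell$ with values in $\{0,\dots,n\}$. It therefore equals a constant $r$ on some interval $(0,\ell_0]$.

Fix $\ell\le\ell_0/6$. In what follows $\varepsilon$ stands for various positive quantities that tend to zero with $\ell$.

Choose an $r$-parameter family $g_\theta$ of loops of length at most $\ell$ such that $\theta\mapsto g_\theta(\xi)$ satisfies (3.3) with $\ell$ in place of $1/5$. Set

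$$\gamma_\theta=g_0^{-1}g_\theta,\qquad \varphi(\theta)=\gamma_\theta(\xi).$$

Then $\gamma_0=\mathrm{id}$, the loops $\gamma_\theta$ have length at most $2\ell$, and

$$|\varphi(\theta)-\xi-A\theta|\le\varepsilon|A\theta|,\qquad \operatorname{Lip}(\gamma_\theta-\mathrm{id})\le\varepsilon. \tag{4.1}$$

We take $\ell$ so small that $\varphi$ is regular. Then $\xi\notin\varphi(\partial D)$, and $\varphi(\theta)\to\xi$ implies $\theta\to0$. Let $V_\ell$ be the range of $A$.

**Proposition 3.** *Let $g^s$, $0\le s\le1$, be a Lipschitz path of loops of length at most $2\ell_0/3$ with $g^0=\mathrm{id}$. If $g^s(\xi)\notin\varphi(\partial D)$ for all $s$, then $g^1(\xi)\in\varphi(D)$.*

*Proof.* Put $h(s,\theta)=(g^s)^{-1}\gamma_\theta(\xi)$. The loops $(g^s)^{-1}\gamma_\theta$ have length at most $\ell_0$, so the image of $h$ is $\mathcal H^{r+1}$-null.

By assumption $\xi\notin h([0,1]\times\partial D)$. By Proposition 2, $\xi\in\operatorname{spt}h(0,\cdot)$. Proposition 1 now yields $\theta$ with $h(1,\theta)=\xi$, that is, $g^1(\xi)=\varphi(\theta)$. ∎

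**4.2. The section at time $\tau$.** Let $\theta,\theta'$ be close to zero. Apply Proposition 3 to the path

$$g^s=\gamma_\theta^{-1}\gamma_{\theta+s(\theta'-\theta)}.$$

It shows that $\gamma_\theta^{-1}(\varphi(\theta'))=\xi+w$ belongs to $\varphi(D)$. Hence $\rho(w,V_\ell)\le\varepsilon|w|$ by (4.1). On the other hand,

$$\varphi(\theta')-\varphi(\theta)=\gamma_\theta(\xi+w)-\gamma_\theta(\xi)$$

differs from $w$ by at most $\varepsilon|w|$.

Thus all chords of $\varphi(D)$ near $\xi$ make an angle at most $\varepsilon$ with $V_\ell$. By (4.1) and the degree argument of Proposition 2, the projection to $V_\ell$ of any neighborhood of $\xi$ in $\varphi(D)$ is a neighborhood of the projection of $\xi$. So near $\xi$ the set $\varphi(D)$ is the graph of an $\varepsilon$-Lipschitz map over $V_\ell$.

The germ of this set does not depend on $\ell$. Indeed, let $\gamma'_\theta$ and $\varphi'$ correspond to another small $\ell'$. Proposition 3 with $g^s=\gamma'_{s\theta}$ gives $\varphi'(\theta)\in\varphi(D)$ for small $\theta$. The roles of $\ell$ and $\ell'$ can be exchanged.

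One germ is therefore a graph over each $V_\ell$, with slope tending to zero. It follows that the $r$-dimensional spaces $V_\ell$ converge, as $\ell\to0$, to a subspace $V$. The germ is a graph over $V$ whose Lipschitz constant on the ball of radius $\delta$ tends to zero with $\delta$. Let $M_0$ be the piece of this graph over a small closed ball.

**4.3. Completion of the proof.** Using the zero control, set

$$M=\{(t,\Phi^0_{\tau,t}(\zeta)):\zeta\in M_0\}\cap Q,$$

where $Q$ is a small neighborhood of $(\tau,\xi)$. By (3.1) and the contraction principle, $M$ is a Lipschitz graph of the stated form and satisfies (c).

For every small $\ell$, the points of $M_0$ near $\xi$ have the form $\gamma_\theta(\xi)$, where $\gamma_\theta$ has length at most $2\ell$. This proves (b).

To prove (a), fix one $\ell$. Let $y$ be a relaxed trajectory with graph in $Q$ and $y(t)\in M(t)$. Then $y(t)=\Phi^0_{\tau,t}\gamma_\theta(\xi)$ for some $\theta$. For another instant $t'$ consider the loop

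$$g=\Phi^0_{t',\tau}\,\Phi^{\dot y}_{t,t'}\,\Phi^0_{\tau,t}.$$

Both $|\theta|$ and the length of $g$ are as small as we wish if $Q$ is small.

Join the identity to $g\gamma_\theta$, first through the loops $\gamma_{s\theta}$ and then through $g^s\gamma_\theta$, where $g^s$ is the path described in 4.1. The images of $\xi$ along this path stay close to $\xi$. By Proposition 3, $g\gamma_\theta(\xi)$ is a point of $\varphi(D)$ near $\xi$, hence a point of $M_0$. Therefore

$$y(t')=\Phi^0_{\tau,t'}\,g\gamma_\theta(\xi)\in M(t').\qquad∎$$

## 5. Proof of Theorem 2

The manifold of Theorem 1 is generated by moving both forward and backward in time. We have to show that along a generic trajectory the forward motions already fill it.

**5.1. Pencils and their ranks.** Let $J=[a,b]$. An *$r$-pencil* on $J$ from $\zeta$ is a Lipschitz map $\theta\mapsto y_\theta$ of $D^r$ into $W^{1,1}(J)$ whose values are relaxed trajectories with $y_\theta(a)=\zeta$. Its *end* is the disk $\theta\mapsto y_\theta(b)$. A pencil is *regular* if its end is regular.

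For an open set $U\subset L^1(J)$, let $R_J(\zeta,U)$ be the largest $r$ for which some $r$-pencil from $\zeta$, with all velocities $\dot y_\theta$ in $U$, has an end of positive $\mathcal H^r$-measure. If there is no such pencil, put $R_J(\zeta,U)=-1$.

The function $R_J(\cdot,U)$ is lower semicontinuous. To see this, take a regular pencil from $\zeta$ and run the controls $\dot y_\theta$ from a nearby point. By (3.2) and compactness, the new velocities still lie in $U$. By Proposition 2, the new end has positive measure.

For $x\in\mathcal T$ define

$$r_J(x)=\min\{R_J(x(a),U):\ U\text{ open},\ \dot x|_J\in U\}.$$

The minimum is attained for all sufficiently small $U$. Moreover,

$$J'\subset J\ \Longrightarrow\ r_{J'}(x)\le r_J(x). \tag{5.1}$$

Indeed, a pencil on $J'$ can be extended by $x$ to the left and by the flow of $\dot x$ to the right. Its end then changes by a bi-Lipschitz map.

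Let $\mathcal A(J,r)$ be the set of $x\in\mathcal T$ with the following two properties.

- $(A_1)$: $\dim V(t,x(t))\le r$ for all $t$ in the interior of $J$.
- $(A_2)$: there are an $r$-pencil $y_\theta$ on $J$ from $x(a)$ and an injective linear map $A$ such that $|y_\theta(b)-x(b)-A\theta|<\frac14|A\theta|$ whenever $|\theta|=1$.

The next proposition is the central step of the proof.

**Proposition 4.** *Let $J_1=[a,c]$, $J_2=[c,b]$ and $J=[a,b]$. Suppose that*

$$r_{J_1}(x)=r_{J_2}(x)=r,$$

*and that for some open $U\ni\dot x|_J$ we have $R_J(z(a),U)\le r$ for all $z\in\mathcal T$ near $x$. Then $x$ lies in the closure of the interior of $\mathcal A(J_2,r)$.*

*Proof.* *Step 1: two regular pencils.* There are regular $r$-pencils on $J_2$ from $x(c)$ arbitrarily close to $x$ in $W^{1,1}$. Fix one. By the semicontinuity argument above, a regular $r$-pencil almost as close to $x$ issues from every point near $x(c)$.

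Choose a regular $r$-pencil $y^1_\theta$ on $J_1$ from $x(a)$, so close to $x$ that $y^1_0(c)$ is one of these points. Let $y^2_\theta$ be the corresponding regular pencil on $J_2$ from $y^1_0(c)$.

Let $\hat x$ equal $x$ on $[0,a]$, $y^1_0$ on $J_1$ and $y^2_0$ on $J_2$, and let it follow the flow of $\dot x$ after $b$. We can make $\hat x$ and both pencils as close to $x$ as we please. It suffices to show that every $z\in\mathcal T$ near $\hat x$ belongs to $\mathcal A(J_2,r)$.

For such $z$, run the controls $\dot y^2_\theta$ from $z(c)$. The resulting pencil satisfies $(A_2)$, by (3.2) and (3.3). It remains to verify $(A_1)$.

Define

$$u_\theta=\dot y^1_\theta+\dot z-\dot{\hat x}\ \text{ on }J_1,\qquad \psi(\theta)=\Phi^{u_\theta}_{a,c}(z(a)).$$

Then $\psi(0)=z(c)$, and $\psi$ converges uniformly to the end of the first pencil as $z\to\hat x$. For $t\in J_2$ put

$$\Sigma(t)=\Phi^{\dot z}_{c,t}(\operatorname{spt}\psi),\qquad \Gamma(t)=\Phi^{\dot z}_{c,t}(\psi(\partial D)).$$

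Since the first pencil is regular, there is $\kappa>0$ such that

$$\rho(\hat x(t),\Gamma(t))\ge2\kappa\quad\text{for all }t\in J_2\text{ and all }z\text{ near }\hat x. \tag{5.2}$$

Restricting the second pencil to a smaller ball about $\theta=0$ and rescaling, we may assume that $|y^2_\theta(t)-\hat x(t)|<\kappa$ for all $\theta$ and $t$.

*Step 2: invariance of $\Sigma$.* Let $y$ be a relaxed trajectory on $[s',s'']\subset J_2$ with $y(s)\notin\Gamma(s)$ for all $s$. We claim that

$$y(s')\in\Sigma(s')\iff y(s'')\in\Sigma(s''). \tag{5.3}$$

Consider

$$h(s,\theta)=\Phi^{\dot y}_{s,s''}\,\Phi^{\dot z}_{c,s}(\psi(\theta)),\qquad s'\le s\le s''.$$

Divide $[s',s'']$ into short intervals $[s_i,s_{i+1}]$. For $s\in[s_i,s_{i+1}]$, run from $z(a)$ the control equal to $u_\theta$ on $J_1$, to $\dot y$ on $[s,s_{i+1}]$, and to $\dot z$ on the rest of $J_2$.

By (3.2) these trajectories depend on $(s,\theta)$ in a Lipschitz way. Their velocities lie in $U$ if the intervals are short enough. Since $R_J(z(a),U)\le r$, their endpoints $e(s,\theta)$ form an $\mathcal H^{r+1}$-null set. But

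$$h(s,\theta)=\Phi^{\dot y}_{s_{i+1},s''}\,\Phi^{\dot z}_{b,s_{i+1}}(e(s,\theta)),$$

so the whole image of $h$ is $\mathcal H^{r+1}$-null.

The assumption on $y$ says that $y(s'')\notin h([s',s'']\times\partial D)$. The supports of $h(s',\cdot)$ and $h(s'',\cdot)$ are $\Phi^{\dot y}_{s',s''}(\Sigma(s'))$ and $\Sigma(s'')$. Thus (5.3) follows from Proposition 1.

*Step 3: the trajectory $z$ lies in $\Sigma$.* This is not automatic, because $\psi(0)$ might lie outside the support of $\psi$. The second pencil serves to exclude this.

By Proposition 2 there is $\theta_*$, tending to zero as $z\to\hat x$, with $\psi(\theta_*)\in\Sigma(c)$. For $0\le s\le1$ and $\theta\in D$ define

$$y_{s,\theta}(t)=\Phi^{\dot y^2_\theta}_{c,t}(\psi(s\theta_*)),\qquad \tilde h(s,\theta)=y_{s,\theta}(b).$$

As $z\to\hat x$, the trajectories $y_{s,\theta}$ converge to $y^2_\theta$ in $W^{1,1}$, uniformly in $(s,\theta)$. By (5.2) they avoid $\Gamma$.

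Together with their initial parts on $J_1$ they form a Lipschitz family issuing from $z(a)$, with velocities in $U$. Hence the image of $\tilde h$ is $\mathcal H^{r+1}$-null.

Proposition 2 gives a small $\theta'$ such that

$$q=\tilde h(0,\theta')\in\operatorname{spt}\tilde h(0,\cdot).$$

The point $q$ is near $\hat x(b)$, so it is not in $\tilde h([0,1]\times\partial D)$. By Proposition 1, $q=\tilde h(1,\theta'')$ for some $\theta''$.

We now apply (5.3) twice. The trajectory $y_{1,\theta''}$ starts in $\Sigma(c)$, so $q\in\Sigma(b)$. The trajectory $y_{0,\theta'}$ ends at $q$, so its initial point $z(c)$ belongs to $\Sigma(c)$. Therefore $z(t)\in\Sigma(t)$ on $J_2$.

*Step 4: the dimension bound.* Let $t$ be interior to $J_2$. By (5.2), sufficiently short chains from $(t,z(t))$ avoid $\Gamma$. By (5.3) they remain in $\Sigma$.

Let $M$ be the local invariant manifold at $(t,z(t))$. Theorem 1(b) shows that $\Sigma(t)$ contains a neighborhood of $z(t)$ in $M(t)$. Since $\mathcal H^{r+1}(\Sigma(t))=0$, we obtain $\dim V(t,z(t))\le r$. ∎

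**5.2. The residual set.** For each interval $J=[a,b]$ with rational ends fix a countable base of open sets $U$ in $L^1(J)$. Consider the closed sets

$$\{x\in\mathcal T:R_J(x(a),U)\le r\}$$

and the open sets $\operatorname{int}\mathcal A(J,r)$, for all such $J$ and $U$ and all $r$. They form a countable collection, and their boundaries are nowhere dense. Let $\mathcal G$ be the complement of the union of these boundaries.

Fix $x\in\mathcal G$. For $t\in(0,1)$ let $r(t)$ be the minimum of $r_J(x)$ over the rational intervals containing $t$ in their interior. By (5.1), the minimum is attained on every sufficiently short interval of this kind.

All but countably many points of any subset of the line are limits of that subset from the left. Applying this to the level sets of $r(\cdot)$, we see that all but countably many $\tau$ are limits of points $t'<\tau$ with $r(t')=r(\tau)$.

Fix such a $\tau$ and put $r=r(\tau)$. Choose a short rational interval $J=[a,b]$ about $\tau$ with $r_J(x)=r$. Then choose $t'\in(a,\tau)$ with $r(t')=r$, and a rational $c\in(t',\tau)$.

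Let $J_1=[a,c]$ and $J_2=[c,b]$. These intervals contain $t'$ and $\tau$, respectively, in their interiors. Together with (5.1) this gives

$$r_{J_1}(x)=r_{J_2}(x)=r.$$

Take a basic set $U\ni\dot x|_J$ with $R_J(x(a),U)=r$. Since $x\in\mathcal G$, we have $R_J(z(a),U)\le r$ for all $z$ near $x$, so Proposition 4 applies. Using $x\in\mathcal G$ once more, we get $x\in\mathcal A(J_2,r)$.

Thus $\tau$ is interior to arbitrarily short intervals on which $(A_1)$ and $(A_2)$ hold.

**5.3. Proof of (a).** Denote one of these intervals again by $J=[a,b]$. Let $M$, $V$ and $Q$ correspond to $(\tau,x(\tau))$, and let $P$ be the orthogonal projection onto $V$.

Take $J$ so short that all relaxed trajectories from $(a,x(a))$ stay, during $J$, in a part of $Q$ where $m(t,\cdot)$ is $\frac12$-Lipschitz. By Theorem 1(a), they all lie in $M$.

Let $y_\theta$ and $A$ be as in $(A_2)$. For $|\theta|=1$ the chord $w=y_\theta(b)-x(b)$ satisfies

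$$|Pw|\ge\tfrac2{\sqrt5}|w|>\tfrac23|A\theta|.$$

Consequently

$$|PA\theta|>\tfrac5{12}|A\theta|. \tag{5.4}$$

So $PA$ is injective, and by $(A_1)$ it is an isomorphism onto $V$.

Let $K$ be the compact convex set of $k$-Lipschitz arcs on $J$ starting at $x(a)$. Define on $D\times K$

$$g(\theta,y)=f(\cdot,y(\cdot),\dot y_\theta(\cdot)).$$

Apply the theorem of 3.2, treating $\theta$ as an additional constant state coordinate. For any $\delta>0$ it gives a continuous map $\tilde g(\theta,y)$ with values in the extreme points of $\bar F(t,y(t))$, whose integrals over subintervals are within $\delta$ of those of $g(\theta,y)$.

Let $q\in M(b)$ be near $x(b)$, and let $\Pi$ be the metric projection of $\mathbb R^r$ onto $D$. The continuous map

$$(\theta,y)\longmapsto\Big(\Pi\big(\theta-(PA)^{-1}P(y(b)-q)\big),\ \ x(a)+\int_a^{\,\cdot}\tilde g(\theta,y)\,dt\Big)$$

sends $D\times K$ into itself. By Schauder's theorem it has a fixed point $(\theta,y)$.

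Then $y$ is a bang-bang trajectory, and $|y-y_\theta|\le\delta e^L$ by Gronwall's lemma. The first component of the fixed point equation gives

$$P(y(b)-q)=-\mu PA\theta,\qquad \mu\ge0,\quad \mu=0\text{ unless }|\theta|=1.$$

Suppose $|\theta|=1$. If $\delta$ and $|q-x(b)|$ are small, $(A_2)$ yields

$$(1+\mu)|PA\theta|=|P(y(b)-q)-PA\theta|<\tfrac13|A\theta|,$$

contrary to (5.4).

Hence $\mu=0$ and $Py(b)=Pq$. Both points lie on the graph $M(b)$, so $y(b)=q$. This proves (a).

**5.4. Proof of (b).** Consider the intervals given by (a) that miss $E$ and have length less than $\varepsilon/(4k)$. They form a Vitali cover of almost all of $[0,1]$. Extract a countable disjoint subfamily of full measure.

On each of its intervals replace $x$ by a bang-bang trajectory with the same ends, and leave $x$ unchanged elsewhere. The resulting arc $y$ is $k$-Lipschitz, and its velocity is an extreme point almost everywhere. It equals $x$ on $E$, and $|y-x|\le\varepsilon/2$. ∎

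## 6. The Hamiltonian condition. Proof of Theorem 3

Take $S_0=\mathbb R^n$. On the complete separable metric space $Z=\mathcal T\times S$ define

$$\pi(x,s)=(x(0),x(1))-s.$$

The fiber $\pi^{-1}(d)$ is a copy of the set of admissible relaxed trajectories of $(P_d)$.

We say that $\pi$ is open at $z$ if it sends neighborhoods of $z$ to neighborhoods of $\pi(z)$. Let $Z_0$ be the interior of the set of such points.

**6.1. Openness implies exactness for generic $d$.**

**Proposition 5.** *There is a residual set $\Delta\subset\mathbb R^{2n}$ such that, for $d\in\Delta$, the points $(x,s)$ with $x\in\mathcal G$ are dense in $Z_0\cap\pi^{-1}(d)$.*

*Proof.* Choose dense open subsets $G_j$ of $Z_0$ whose intersection lies in $\mathcal G\times S$. Let $\{O_i\}$ be a countable base of $Z_0$.

The map $\pi$ is continuous and open on $Z_0$. So $\pi(O_i\cap G_j)$ is open and dense in $\pi(O_i)$, and the sets

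$$\pi(O_i)\setminus\pi(O_i\cap G_j)$$

are nowhere dense. Let $\Delta$ be the complement of their union.

For $d\in\Delta$, each $G_j$ is dense in $Z_0\cap\pi^{-1}(d)$. It remains to apply Baire's theorem in this fiber. ∎

Together with Theorem 2(b) for $E=\{0,1\}$, this gives the following conclusion.

(6.1) *If $d\in\Delta$ and $(x,s)\in Z_0\cap\pi^{-1}(d)$, then $x$ is a uniform limit of admissible bang-bang trajectories.*

Any sufficient condition, of whatever order, for membership in $Z_0$ can be used with (6.1). We need only the first order one.

**6.2. Failure of openness implies abnormality.** The next argument follows the irregular case in Section 4.3 of [6].

It uses a special case of the theorem of Ioffe and Rockafellar ([8], quoted as Theorem 3 in [6]). Let $l_0$ be lower semicontinuous, and let $\Lambda(t,x,v)$ be nonnegative, measurable in $t$ and uniformly Lipschitz in $(x,v)$. If

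$$l_0(x(0),x(1))+\int_0^1\Lambda(t,x,\dot x)\,dt$$

has a finite local minimum in $W^{1,1}$ at $x$, then some arc $p$ satisfies

$$\dot p\in\operatorname{conv}\{w:(w,p)\in\partial\Lambda(t,x,\dot x)\},\qquad (p(0),-p(1))\in\partial l_0(x(0),x(1)).$$

**Proposition 6.** *If $(x,s)\in Z\setminus Z_0$, there is a nonzero arc $p$ satisfying (1.3) for $\bar F$ and $(p(0),-p(1))\in N(S,s)$.*

*Proof.* There are points $z'_j\to(x,s)$, numbers $\delta_j\downarrow0$ and vectors $d_j$ such that

$$|d_j-\pi(z'_j)|<\delta_j/j,\qquad d_j\notin\pi(B(z'_j,\delta_j)).$$

Ekeland's principle gives $z_j=(x_j,s_j)\in B(z'_j,\delta_j)$ that minimizes

$$|\pi(z)-d_j|+j^{-1}\operatorname{dist}(z,z_j)$$

over $Z$. Let $q_j$ be the unit vector in the direction of $\pi(z_j)-d_j\ne0$.

Varying $s$ alone, we get $q_j\in N(S,s_j)+j^{-1}B$.

Now vary $x$ alone. Put $\sigma(t,x,v)=\rho(v,\bar F(t,x))$. By Filippov's theorem, the distance from an arc to $\mathcal T$ is at most a constant times $\int\sigma(t,x,\dot x)\,dt$. The constraint $x\in\mathcal T$ can thus be replaced by the penalty $C\int\sigma\,dt$, with $C$ independent of $j$.

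The quoted theorem gives arcs $p_j$ with

$$\dot p_j\in\operatorname{conv}\{w:(w,p_j)\in C\,\partial\sigma(t,x_j,\dot x_j)+\{0\}\times j^{-1}B\},$$

$$(p_j(0),-p_j(1))\in q_j+j^{-1}B.$$

In particular $|\dot p_j|\le Ck$. Along a subsequence, $q_j\to q$, $p_j\to p$ uniformly, $\dot p_j\to\dot p$ weakly, and $\dot x_j\to\dot x$ a.e.

The map $\partial\sigma(t,\cdot,\cdot)$ is bounded and has closed graph. Mazur's theorem therefore gives

$$\dot p\in\operatorname{conv}\{w:(w,p)\in C\,\partial\sigma(t,x,\dot x)\}\quad\text{a.e.}$$

At points of the graph of $\bar F(t,\cdot)$, the set $\partial\sigma$ is contained in the normal cone to that graph ([6], Proposition 1). So (1.3) holds for $\bar F$. Finally, $(p(0),-p(1))=q\in N(S,s)$ and $|q|=1$. ∎

**6.3. Completion of the proof.** We use two results of [6].

- By Theorem 1 of [6], a $W^{1,1}$ local minimizer for a measurable, closed valued, Lipschitz inclusion satisfies (1.3), (1.4) and (2.1) with a nonzero pair $(\lambda,p)$, $\lambda\ge0$.
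- By Theorem 2 of [6], if the inclusion is also convex valued, then (1.3) implies (1.4) and (1.5) along any trajectory.

Let $d\in\Delta$, let $x$ be an admissible relaxed trajectory, and let $(x,s)$ be the corresponding point of $\pi^{-1}(d)$.

If $(x,s)\in Z_0$, then (6.1) gives the first alternative in (a). Otherwise Proposition 6 and the second quoted result give the other alternative. This proves (a).

Let $x$ now be a strong local minimizer in $(P_d)$. If $(x,s)\notin Z_0$, we have just obtained the required multipliers with $\lambda=0$.

Suppose $(x,s)\in Z_0$. Since $Z_0$ is open, (6.1) applies to every admissible relaxed trajectory $y$ near $x$ in $W^{1,1}$. Such a $y$ is a uniform limit of admissible ordinary trajectories, so

$$l(y(0),y(1))\ge l(x(0),x(1)).$$

Thus $x$ is a $W^{1,1}$ local minimizer of the relaxed problem. The two quoted results, applied to $\bar F$, give (b). ∎

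**Remark.** For constraints $x(0)\in S_0$, $x(1)\in S_1+d$, with $S_0$ and $S_1$ closed, use the space $\mathcal T$ associated with $S_0$. Put $Z=\mathcal T\times S_1$ and $\pi(x,s)=x(1)-s$.

In Proposition 6 include the indicator of $S_0$ in $l_0$; this is possible because Filippov's theorem preserves the initial point. We obtain $p(0)\in N(S_0,x(0))$, $-p(1)\in N(S_1,s)$ and $|p(1)|=1$. Hence Theorem 3 holds for a residual set of translations of the target alone.

## 7. An application and an example

**7.1. The Euler formalism on the invariant manifold.** If $V(\tau,x(\tau))\neq\mathbb R^n$, the reachable sets on short intervals about $\tau$ have empty interior. A multiplier for fixed endpoints may then merely record this fact and say nothing about optimality. Theorem 1 allows us to choose the multiplier tangent to the manifold.

**Theorem 4.** *Assume $(H_1)$, and let $F$ be measurable in $t$ and $k$-Lipschitz in $x$. Let $\Lambda(t,x,v)$ be bounded, measurable in $t$ and uniformly Lipschitz in $(x,v)$. Put*

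$$G(t,x)=\{(v,\alpha):v\in F(t,x),\ \alpha\ge\Lambda(t,x,v)\}.$$

*Suppose that $x$ is a $W^{1,1}$ local minimizer of $\int_0^1\Lambda(t,x,\dot x)\,dt$ among the ordinary trajectories with its endpoints. Then for each $\tau$ and each sufficiently short interval $[a,b]\ni\tau$ there are $\lambda\ge0$ and an arc $p$ on $[a,b]$ such that*

$$p(b)\in V(\tau,x(\tau)),\qquad \lambda+|p(b)|=1,$$

$$\dot p\in\operatorname{conv}\big\{w:(w,p,-\lambda)\in N\big(\operatorname{Graph}G(t,\cdot),(x,\dot x,\Lambda(t,x,\dot x))\big)\big\}\quad\text{a.e.},$$

*and $\dot x(t)$ maximizes $p(t)\cdot v-\lambda\Lambda(t,x(t),v)$ over $F(t,x(t))$ a.e.*

*Proof.* Write $V=V(\tau,x(\tau))$. If $[a,b]$ is short, Theorem 1 shows that a trajectory $y$ with

$$y(a)=x(a),\qquad y(b)\in x(b)+V^\perp$$

must satisfy $y(b)=x(b)$. So $x|_{[a,b]}$ remains a local minimizer under these weaker constraints.

Apply Theorem 1 of [6] to the inclusion $(\dot y,\dot\mu)\in G(t,y)$ with $\mu(a)=0$ and cost $\mu(b)$. It gives the Euler inclusion and the maximum condition. The transversality condition gives $p(b)\in V$.

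Since $G$ is Lipschitz, $|\dot p|\le C(\lambda+|p|)$. Hence $\lambda+|p(b)|>0$, and we can normalize. ∎

**7.2. Example: generic trajectories and generic endpoints.** One might expect Theorem 2 to imply that most points of a relaxed reachable set are reached by ordinary trajectories. This is false even for smooth systems. The construction below is in the spirit of the counterexamples to Sard's theorem due to Kupka [11] and Kaufman [9].

**Theorem 5.** *There is a control system on $[0,1]\times\mathbb R^4$ with four control values, given by bounded $C^\infty$ vector fields with bounded derivatives, with the following property. The relaxed reachable set from the origin at time $1$ has nonempty interior, while the ordinary one lies in a countable union of hyperplanes.*

*Proof.* Fill $[1/3,2/3)$ with consecutive intervals $I'_1,I_1,I'_2,I_2,\dots$, where $I'_j$ and $I_j$ both have length $\tau_j=\mathrm{const}\cdot j^{-2}$. Put

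$$c_j=\tau_j/20,\qquad \kappa_j=e^{-\sqrt j},\qquad s_1=1,\qquad s_{j+1}=\kappa_jc_j,$$

$$e_{2i-1}=(2^{-i},0),\qquad e_{2i}=(0,2^{-i}).$$

Note that $s_j-s_{j+1}\ge s_{j+1}/j$.

Choose nonnegative smooth functions as follows. Those indexed by $j\ge1$ are obtained by rescaling fixed functions.

- $\alpha_j$ is supported inside $I_j$ and equals $1$ on its middle half.
- $\beta_j$ has the middle quarter of $I_j$ as its support, and its integral is $1$.
- $\alpha_0$ and $\beta_0$ are nonzero and are supported in $(0,1/3)$ and $(2/3,1)$, respectively.
- $\gamma$ equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.
- $\eta$ equals $1$ on $[-2,2]$ and $0$ outside $(-3,3)$.
- $\chi_j$ equals $1$ on $(-\infty,s_{j+1}]$ and $0$ on $[s_j,\infty)$.

The system, with controls $u_1,u_2\in\{-1,1\}$, is

$$\dot x_1=u_1,$$

$$\dot x_2=\alpha_0(t)\frac{x_1^2}{1+x_1^2}+\sum_{j\ge1}\kappa_j\,\alpha_j(t)\,\eta(x_1/c_j)+\beta_0(t)u_2,$$

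$$(\dot x_3,\dot x_4)=\sum_{j\ge1}\beta_j(t)\,\gamma(x_1/c_j)\,\chi_j(x_2)\,e_j.$$

The terms of each series have disjoint time supports. A derivative of any fixed order of the $j$-th term is at most $Cj^Ce^{-\sqrt j}$ in the first series and $Cj^Ce^{C\sqrt j}2^{-j/2}$ in the second. Both bounds tend to zero, so the system is $C^\infty$ with bounded derivatives.

*Relaxed trajectories.* Keep $x_1=0$ up to time $1/3$. During $I'_j$ move $x_1$ to either $3c_j$ or $-3c_j$, and hold it there during $I_j$. There is enough time, since $3c_{j-1}+3c_j\le15c_j<\tau_j$.

Then $x_2$ remains zero, and the interval $I_j$ adds either $e_j$ or $0$ to $(x_3,x_4)$, as we choose. At time $2/3$ we can therefore reach every point of $\{(0,0)\}\times[0,1]^2$.

On the last third of the time interval, $(x_1,x_2)$ can be moved to any point near $(0,0)$ while $(x_3,x_4)$ stays fixed. So the relaxed reachable set has interior points.

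*Ordinary trajectories.* Here $x_1$ cannot vanish on an interval, so $x_2(1/3)>0$. Moreover $x_2$ is nondecreasing on $[0,2/3]$, and $s_j\to0$. Hence only finitely many $I_j$ contribute to $(x_3,x_4)$. If none does, then $(x_3(1),x_4(1))=(0,0)$.

Otherwise let $I_\nu$ be the last contributing interval. Then $x_2<s_\nu$ at some instant of $I_\nu$. For $j<\nu$ we thus have $0\le x_2<s_{j+1}$ throughout $I_j$, and $\chi_j(x_2)=1$ there.

Suppose that $|x_1|\le c_j$ at some point of the support of $\beta_j$, where $j<\nu$. Then $x_2$ would increase by at least $\kappa_jc_j=s_{j+1}$ during the next $c_j$ units of time, which is impossible.

So $\gamma(x_1/c_j)$ is constantly $0$ or constantly $1$ on that support, and $I_j$ contributes exactly $0$ or $e_j$. The last interval $I_\nu$ changes only one coordinate. Therefore one of $x_3(1)$, $x_4(1)$ is a dyadic rational. ∎

In this example there is an open set of targets, all reached by relaxed trajectories, in which the targets reached by ordinary trajectories form a null set of first category. By the Remark in Section 6, the abnormal alternative of Theorem 3(a) then occurs for a residual subset of these targets. It cannot be removed by translating the target generically.
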